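# Total Positivity Identifies Triangle-Free Gaussian Graphical Models under Unknown Measurement Noise, up to Leaf Exchanges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to recover the graph of a Gaussian distribution that is multivariate totally positive of order two (MTP₂) when each variable is observed with independent Gaussian noise of unknown variance. For trees, the graph is known to be identifiable up to exchanging leaves with their neighbours. We prove the same for the class of all MTP₂ models with triangle-free graphs, for every choice of edge weights and noise variances. The statement fails for every larger class of graphs closed under edge deletion. It also fails without total positivity, even for arbitrarily diagonally dominant inverse correlation matrices. We then give a polynomial-time estimator for MTP₂ models on arbitrary graphs. Suppose that nonzero partial correlations are at least $\kappa$ and that each noise variance is at most $\nu$ times the corresponding conditional variance. From $\mathrm{poly}((1+\nu)/\kappa)\log p$ samples, the estimator recovers the graph up to leaf exchanges and $\mathrm{poly}((1+\nu)/\kappa)\,t$ wrong pairs, where $t$ is the number of nodes in triangles. For $t=0$ it makes no errors and needs no tuning. We assume no diagonal dominance, incoherence or condition number bound. The polynomials have large degree, so the estimator is of theoretical rather than practical interest.

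## 1 Introduction

Total positivity makes the estimation of Gaussian graphical models considerably easier. The maximum likelihood estimator under MTP₂ exists with two observations [10, 15], and it is consistent in Stein loss in high dimensions when correlations are bounded away from one [16]. Wang and Uhler [20] proved that a penalized version recovers the graph, with nested edge sets along its regularization path, under a strong form of *strict diagonal dominance* (SDD). They asked whether this assumption and the tuning parameter can be avoided. For directly observed variables, [19] gave a tuning-free procedure, and [9] gave polynomial-time algorithms without condition number bounds.

These results do not recover the graph of variables measured with error. Let $X\sim\mathcal N(0,(K^*)^{-1})$, and suppose that we observe $Y=X+Z$, where $Z\sim\mathcal N(0,D^*)$ is independent of $X$ and $D^*$ is diagonal and unknown. The covariance matrix of $Y$ is

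$$\Sigma^*=(K^*)^{-1}+D^*. \tag{1}$$

If $X$ is MTP₂, then so is $Y$. But when all noise variances are positive, every connected component of the graph becomes a clique. The estimators of [20] subtract a constant from the diagonal of the sample correlation matrix. This suggests asking whether, under total positivity, the diagonal is needed at all.

Noise of known covariance can be corrected for [12]. For unknown $D^*$, Katiyar, Hoffmann and Caramanis [8] showed that a tree is identifiable among trees up to exchanging leaves with their neighbours; see also [6, 17]. Zahin et al. [21] considered general graphs and recovered the tree of biconnected components up to the same exchanges. Their method does not recover edges inside a biconnected component, so it determines no edge of a grid. Methods for loopy models with latent variables, such as [1], assume large girth and correlation decay.

We show that total positivity determines the edges inside these components when there are no triangles. Our contributions are the following.

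- Two MTP₂ Gaussian distributions with triangle-free graphs and the same off-diagonal covariances have the same graph up to leaf exchanges (Theorem 3.1). This covers all bipartite graphs, however dense, and has no exceptional parameter values.
- For arbitrary graphs, given a lower bound on edge strengths and an upper bound on relative noise, a linear program estimates the graph up to leaf exchanges from a number of samples logarithmic in $p$. Its number of errors is at most proportional to the number of nodes in triangles (Theorem 4.1).
- Under the same bounds, the estimate for a triangle-free graph is correct throughout an explicit range of the tuning parameter. The upper end of this range depends only on $n$ and $p$ (Corollary 4.2).
- The linear cost of triangles cannot be avoided, and diagonal dominance of the inverse correlation matrix cannot replace total positivity (Proposition 5.1).

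## 2 Problem setup and notation

By an *M-matrix* we mean a symmetric positive definite matrix with nonpositive off-diagonal entries. A Gaussian distribution is MTP₂ exactly when its precision matrix is an M-matrix [10]. For an M-matrix $K$, put $w_{ij}=-K_{ij}$ for $i\ne j$ and $w_{ii}=0$. Its graph $G$ has node set $[p]$ and adjacency matrix $A_{ij}=\mathbf 1\{w_{ij}>0\}$. The entry $(K^{-1})_{ij}$ is positive if $i$ and $j$ lie in the same component of $G$, and zero otherwise [4].

We write $t(G)$ for the number of nodes that lie in a triangle, $e_i$ for the standard basis vectors, and $x^\pm=\max(\pm x,0)$. We also put $\|z\|_S^2=z^TSz$. Entries of diagonal matrices carry one index. Throughout, $p\ge2$.

**Definition 2.1.** A *leaf exchange* swaps the labels of a node of degree one and its neighbour. Two graphs are *equivalent* if leaf exchanges transform one into the other. A graph is *canonical* if, in each component with at least three nodes, every leaf has a larger label than its neighbour.

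In such a component, group each non-leaf with the leaves attached to it. Exchanges preserve the groups and the adjacencies between groups. They only change which member of a group is the non-leaf. Hence every graph is equivalent to exactly one canonical graph. We write $G^*$ for the graph of $K^*$ and $E^\circ$ for the edge set of its canonical form.

The following construction, given for trees in [8], shows that off-diagonal covariances cannot distinguish equivalent graphs.

**Lemma 2.2.** *Let $K$ be an M-matrix in whose graph $\ell$ is a leaf with neighbour $v$. Then*
$$\big(K^{-1}+e_ve_v^T-K_{\ell\ell}^{-1}e_\ell e_\ell^T\big)^{-1}$$
*is an M-matrix whose graph is obtained by exchanging $\ell$ and $v$.*

The proof is in Appendix A. For finite samples we use the following scale-invariant condition.

**Definition 2.3.** Let $0<\kappa\le1$ and $\nu\ge0$. The model (1) is *$(\kappa,\nu)$-regular* if $K^*$ is an M-matrix, $|K^*_{ij}|\ge\kappa(K^*_{ii}K^*_{jj})^{1/2}$ on every edge, and $0\le D_i^*K^*_{ii}\le\nu$ for every $i$.

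This condition puts no upper bound on marginal variances or on the condition number. It allows, for example, Gaussian free fields on large grids with a single grounded node.

## 3 Identifiability guarantees

In this section the off-diagonal entries of $\Sigma^*$ are known exactly. Our main result is as follows.

**Theorem 3.1** (identifiability guarantee). *Let $K$ and $K'$ be M-matrices whose graphs $G$ and $G'$ are triangle-free. If $K^{-1}$ and $(K')^{-1}$ agree off the diagonal, then $G$ and $G'$ are equivalent. In particular, $G=G'$ if $G$ has no leaves.*

The proof is in Appendix A. A Gaussian tree model becomes MTP₂ after sign changes that can be read from its off-diagonal covariances. Theorem 3.1 therefore contains the identifiability theorem of [8].

The graph can be identifiable even when the parameters are not. A four-cycle, for instance, has eight parameters and only six off-diagonal covariances. A local condition excludes this.

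**Corollary 3.2.** *In the setting of Theorem 3.1, suppose that every node $v$ of $G$ has two neighbours whose only common neighbour is $v$. Then $K=K'$.*

The condition holds for graphs of girth at least five and minimum degree at least two, and for the periodic lattices $(\mathbb Z/m\mathbb Z)^d$ with $m\ge5$.

The proof of Theorem 3.1 rests on the next lemma. Put $\Delta=(K')^{-1}-K^{-1}$. If $\Delta$ is diagonal, then $K'K^{-1}=I-K'\Delta$ has diagonal entries $f_i=1-\Delta_iK'_{ii}$ and off-diagonal entries $w'_{ij}\Delta_j$.

**Lemma 3.3.** *Let $K,K'$ be M-matrices such that $\Delta$ is diagonal and $G'$ is triangle-free. Then there are a positive vector $c$ and a number $\theta>0$ such that*
$$(1+\theta)\sum_j w'_{ij}\Delta_j^+c_j\le f_i^+c_i\qquad\text{for all }i.$$

In [20], diagonal dominance is assumed in order to control a Kronecker product acting on pairs of nodes. Here a one-sided form of dominance follows from the signs and the absence of triangles. We bound the edges present only in $G'$ by those present only in $G$, and conversely. Lemma 3.3, applied in both directions, makes the composition of these two bounds a contraction.

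## 4 Consistency and robustness guarantees

### 4.1 Statistical consistency

Let $S=n^{-1}\sum_{k}Y^{(k)}(Y^{(k)})^T$ be computed from $n$ independent observations. The estimator $\hat E^M$, defined in Section 4.2, has one integer parameter $M\ge2$. It is computable in time polynomial in $p$, $M$ and the bit length of $S$.

**Theorem 4.1** (consistency guarantee). *There is an absolute constant $C$ with the following property. Suppose that the model is $(\kappa,\nu)$-regular, that $M\ge(1+\nu)/\kappa$, and that $n\ge M^C\log p$. Then with probability at least $1-1/p$,*
$$|\hat E^M\,\triangle\,E^\circ|\le M^C\,t(G^*).$$
*In particular, $\hat E^M=E^\circ$ on this event if $G^*$ is triangle-free.*

The proof is in Appendix B. It gives a value of $C$ in the thousands, which we have not tried to reduce. For fixed $M$ and $t(G^*)$, the number of errors does not grow with $p$. This applies to random regular graphs of fixed degree, which have a bounded expected number of triangles.

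**Corollary 4.2** (robustness guarantee). *Suppose that the model is $(\kappa,\nu)$-regular and that $G^*$ is triangle-free. Put $M_n=\lfloor(n/\log p)^{1/C}\rfloor$. With probability at least $1-1/p$, we have $\hat E^M=E^\circ$ simultaneously for all integers $M$ with $\max\{2,(1+\nu)/\kappa\}\le M\le M_n$.*

Whenever this range is nonempty, the choice $M=M_n$ succeeds without knowledge of $\kappa$, $\nu$ or the degrees.

### 4.2 The estimator

The estimator searches for a model that fits $S$ and has few nodes in triangles. We relax this search to a linear program using the Sherali–Adams hierarchy [14]. The strategy of converting an identifiability proof into an algorithm in this way comes from the sum-of-squares literature [3, 13]. Set
$$B=M^{20},\qquad \sigma=1/(4B),\qquad \eta=B^{-86}.$$

*Step 1: components.* Join $i$ and $j$ when $S_{ij}>(S_{ii}S_{jj})^{1/2}/(2M)$. Output each two-node component as an edge. Process each larger component separately, again writing $[p]$ for its ordered node set.

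*Step 2: scaling.* Divide the $i$-th variable by $\sqrt{v_i}$, where $v_i=\min_{j\ne i}(S_{ii}-S_{ij}^2/S_{jj})$. Add the identity to the rescaled matrix, and call the result $S$. Let $z_{ii}=e_i/\|e_i\|_S$. For $j\ne i$, complete $z_{ii}$ to an $S$-orthonormal basis $\{z_{ii},z_{ij}\}$ of $\operatorname{span}(e_i,e_j)$.

*Step 3: constraints.* A *configuration* consists of a symmetric matrix $K$, a diagonal matrix $D$, flags $s_i$, and a $p\times p$ array $h$. With $w$ and $A$ defined as before, it must satisfy:

- **(S1)** $K_{ii}\in[1/B,B]$, $\ w_{ij}\in\{0\}\cup[1/B,B]$, $\ D_i\in[0,B]$, $\ s_i\in\{0,1\}$, $\ h_{ki}\in[0,B^3]$, $\ h_{kk}\ge1$.
- **(S2)** $\sum_jA_{ij}\le B$.
- **(S3)** $A_{ij}A_{jk}A_{ki}\le s_i$.
- **(S4)** $A_{ij}\le\sum_{k\ne j}A_{ik}$ for $i<j$.
- **(S5)** $\sum_jw_{ij}h_{kj}\le(K_{ii}+\sigma)h_{ki}$, $\quad\sum_ih_{ki}^2\le B^5$, $\quad\sum_kh_{ki}^2\le B^5$.

Condition (S3) flags the nodes in triangles, and (S4) selects the canonical graph. Row $k$ of $h$ is a weight function that localizes the analysis around node $k$.

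The unknowns are a configuration $(K',D',s',h')$ and coefficients $\alpha_{ij}\in[-B^3,B^3]$. The entries of $K',D',\alpha$ are multiples of $B^{-88}$. The entries of $h'$ are integer powers of $1+B^{-3}$ in $[B^{-3p},B^3]$. With $u_i=\sum_j\alpha_{ij}z_{ij}$, we also require, for all $i,k,l$,

$$\sum_j|\alpha_{ij}|\le B^3,\qquad \|u_i-K'e_i\|_\infty\le\eta,\qquad \big|z_{kl}^T(Su_i-D'K'e_i-e_i)\big|\le\eta. \tag{2}$$

These constraints approximate the identity $(\Sigma^*-D^*)K^*=I$.

*Step 4: relaxation.* Call a function *$r$-local* if it depends on at most $r$ unknowns. Condition (S1) only restricts their ranges. The other conditions form a list of inequalities $q\ge0$, where each $q$ is a sum of $4$-local functions.

A *pseudo-expectation of order $r$* is a linear functional $\tilde{\mathbb E}$ on the span of the $(r+4)$-local functions such that
$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}\psi\ge0,\qquad \tilde{\mathbb E}[\psi q]\ge0$$
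for every nonnegative $r$-local $\psi$ and every $q$ in the list. Let $r$ be the absolute constant specified in Appendix B.2. Choose $\tilde{\mathbb E}$ to minimize $\tilde{\mathbb E}\sum_is'_i$, and output the pairs with $\tilde{\mathbb E}A'_{ij}>1/2$. If a step is undefined or infeasible, output no edges.

It suffices to impose the inequalities when $\psi$ is the indicator of an assignment to $r$ unknowns. Each unknown has polynomially many values, so Step 4 is a linear program of polynomial size. The normalizations in Step 2 are needed only to relative accuracy $B^{-90}$, which the constants in our proofs allow. All coefficients can therefore be kept rational.

### 4.3 Extension to transelliptical distributions

The proof uses only the accuracy of $S$ on vectors with two nonzero entries. We may therefore use the rank-based matrix $S^\tau_{ij}=\sin(\pi\hat\tau_{ij}/2)$ of [11], where $\hat\tau$ is Kendall's tau, as in [20].

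**Proposition 4.3.** *Suppose that $Y$ is transelliptical and that its latent generalized correlation matrix has the form (1) for a $(\kappa,\nu)$-regular model. With $S^\tau$ in place of $S$, Theorem 4.1 holds for every $M$ that also satisfies $\max_{i\ne j}\Sigma^*_{ij}\le1-1/M$.*

Here the target is the canonical form of the support of $K^*$, which need not be a conditional independence graph.

## 5 Necessity of the assumptions

Following [20], call a matrix $\gamma$-SDD if each diagonal entry exceeds $\gamma$ times the sum of the absolute off-diagonal entries in its row.

**Proposition 5.1.**

*(a) For each $t\le p$ divisible by three, there are two regular models, each with $(1+\nu)/\kappa\le7$ and at most $t$ nodes in triangles, that give the same law of $Y$ and whose canonical graphs differ in $t/3$ edges.*

*(b) For every $\gamma\ge1$, there are two Gaussian distributions on six variables with the same off-diagonal covariances, with $\gamma$-SDD inverse correlation matrices, and with bipartite graphs having six and eight edges respectively.*

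*(c) Let $p\ge4$ and $\kappa\le1/2$. An estimator that returns $E^\circ$ with probability at least $3/4$ in every triangle-free $(\kappa,\nu)$-regular model needs $n\ge(1+\nu)^2\log p/(16\kappa^2)$.*

The proof is in Appendix C. By (a), every estimator makes at least $t/6$ errors in expectation in one of the two models, whatever the sample size. The case $t=3$ compares a triangle with one of its subgraphs. Together with Theorem 3.1, it gives a characterization: *for a class of graphs closed under edge deletion, the noisy MTP₂ models determine their graphs up to leaf exchanges if and only if every graph in the class is triangle-free.*

Part (b) contrasts with [20], whose guarantees under SDD extend to precision matrices of arbitrary signs. Part (c) shows that the sample size must be logarithmic in $p$ and at least quadratic in $(1+\nu)/\kappa$.

## 6 Discussion

We have shown that, among triangle-free Gaussian models, total positivity determines the graph up to leaf exchanges without any information on the variances. For regular models the conclusion is stable under sampling error and under the presence of a few triangles, and it can be attained in polynomial time.

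We have not implemented the estimator, and finding a practical one remains open. So does the optimal exponent in the sample size, for which our upper and lower bounds are far apart. It would also be interesting to know whether Theorem 3.1 has an analogue for ferromagnetic Ising models observed through unknown binary channels.

## A Theoretical analysis in Sections 2 and 3

### A.1 Proof of Lemma 2.2

Let $X\sim\mathcal N(0,K^{-1})$ and $\beta=w_{v\ell}/K_{\ell\ell}$. Then $X_\ell-\beta X_v$ has variance $1/K_{\ell\ell}$ and is independent of $(X_i)_{i\ne\ell}$. Replace $X_\ell$ by $\beta X_v$ and $X_v$ by $X_v+\xi$, where $\xi$ is an independent standard Gaussian. The new vector has the covariance matrix in the statement.

Let $\bar K$ be the precision matrix of $(X_i)_{i\ne\ell}$. It agrees with $K$, except that $\bar K_{vv}=K_{vv}-\beta w_{v\ell}\in(0,K_{vv}]$. The new precision form is that of $\bar K$, with $x_v$ replaced by $x_\ell/\beta$, plus $(x_v-x_\ell/\beta)^2$. Its changed entries are

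$$K^{\rm new}_{vv}=1,\quad K^{\rm new}_{\ell\ell}=\frac{\bar K_{vv}+1}{\beta^2},\quad w^{\rm new}_{v\ell}=\frac1\beta,\quad w^{\rm new}_{\ell x}=\frac{w_{vx}}\beta,\quad w^{\rm new}_{vx}=0, \tag{3}$$

for $x\notin\{v,\ell\}$. This proves the lemma. □

### A.2 Notation

Given $K,K'$ and a diagonal matrix $\Delta$, define
$$f_i=1-\Delta_iK'_{ii},\qquad g_i=1+\Delta_iK_{ii},\qquad R=K'+K'\Delta K-K.$$
For $i\ne j$,

$$R_{ij}=f_iw_{ij}-g_jw'_{ij}+\sum_kw'_{ik}\Delta_kw_{kj}. \tag{4}$$

For fixed $i$, let $\varphi=(I-\Delta K')e_i$. Then

$$\varphi_i=f_i,\qquad \varphi_k=\Delta_kw'_{ik}\ \ (k\ne i),\qquad (K\varphi)_x=K'_{ix}-R_{ix}\ \ \text{for all }x. \tag{5}$$

The weights of the edges *lost* and *gained* in passing from $G$ to $G'$ are
$$L_{ij}=w_{ij}(1-A'_{ij}),\qquad \Gamma_{ij}=w'_{ij}(1-A_{ij}).$$
Exchanging $K$ with $K'$ and $\Delta$ with $-\Delta$ exchanges $f$ with $g$, $L$ with $\Gamma$, and $R$ with $-R^T$. We refer to this as *symmetry*.

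In the rest of Appendix A, $\Delta=(K')^{-1}-K^{-1}$, so that $R=0$.

### A.3 Proof of Lemma 3.3

Let $h=K^{-1}\mathbf 1>0$ and
$$c_j=K_{jj}h_j-(Lh)_j=1+\sum_kw_{jk}A'_{jk}h_k>0.$$
Fix $i$, and let $J=\{j:w'_{ij}>0,\ \Delta_j>0\}$. No two members of $J$ are adjacent in $G'$, so $w_{kj}=L_{kj}$ for $j,k\in J$. Dropping nonpositive terms from (4) gives, for $j\in J$,
$$(1+\Delta_jK_{jj})w'_{ij}\le f_i^+w_{ij}+\sum_{k\in J}w'_{ik}\Delta_kL_{kj}.$$
Multiply by $h_j$ and sum over $J$. The right side is at most $f_i^+c_i+\sum_{k\in J}w'_{ik}\Delta_k(Lh)_k$. Hence
$$\sum_{j\in J}w'_{ij}(h_j+\Delta_jc_j)\le f_i^+c_i.$$
Any $\theta>0$ with $\theta\Delta_j^+c_j\le h_j$ for all $j$ now gives the claim. □

### A.4 Proof of Theorem 3.1

The off-diagonal covariances determine the components. We may thus assume that both graphs are connected and $p\ge3$. By Lemma 2.2, we may also assume that both are canonical. We prove that $G=G'$.

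*Step 1: $f_i>0$ and $g_i>0$ for all $i$.* Suppose that $f_i\le0$. Then $\Delta_i>0$, and Lemma 3.3 shows that the vector $\varphi$ in (5) is nonpositive. Since $(K\varphi)_i=K'_{ii}>0$, some $G$-neighbour $j$ of $i$ has $\varphi_j<0$.

If $x\ne i$ is a $G$-neighbour of $j$, then $0\ge(K\varphi)_x>K_{xx}\varphi_x$, so $\varphi_x<0$. Thus $j$ and all its $G$-neighbours other than $i$ are $G'$-neighbours of $i$, and $\Delta$ is negative on them.

Suppose that $i$ has a $G'$-neighbour $x\ne j$. Since $G'$ is triangle-free, $x$ is not $G'$-adjacent to any of the nodes just listed. Equation (4) at $(x,j)$ therefore reads
$$0=f_xw_{xj}+w'_{xi}\Delta_iw_{ij}.$$
The second term is positive. The first is nonnegative, because $w_{xj}>0$ implies $\Delta_x<0$ and hence $f_x>0$. This is impossible.

So $j$ is the only $G'$-neighbour of $i$, and consequently $i$ is the only $G$-neighbour of $j$. As both graphs are canonical, $i>j$ and $j>i$, a contradiction. Hence $f_i>0$, and $g_i>0$ by symmetry.

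*Step 2: comparison of gained and lost edges.* Suppose that $ij$ is gained. If $w'_{kj}>0$, then $ik$ is not an edge of $G'$, so $w_{ik}=L_{ik}$. Equation (4) at $(j,i)$ gives the first inequality below, and symmetry gives the second:

$$g_i\Gamma_{ij}\le\sum_kL_{ik}\Delta_k^+w'_{kj},\qquad f_iL_{ij}\le\sum_k\Gamma_{ik}\Delta_k^-w_{kj}. \tag{6}$$

Both are trivial when their left sides vanish, so they hold for all $i,j$.

*Step 3: contraction.* Take $c$ from Lemma 3.3 and $c'$ from its symmetric version, with a common $\theta>0$. Put $a_i=\Delta_i^-c'_i$ and $b_i=\Delta_i^+c_i$, and define

$$\Phi=\sum_{i,j}a_ig_i\Gamma_{ij}b_j,\qquad \Psi=\sum_{i,j}b_if_iL_{ij}a_j. \tag{7}$$

By (6) and Lemma 3.3,
$$\Phi\le\sum_{i,k}a_iL_{ik}\Delta_k^+\sum_jw'_{kj}b_j\le\frac1{1+\theta}\sum_{i,k}a_iL_{ik}f_kb_k=\frac{\Psi}{1+\theta}.$$
Symmetry gives $\Psi\le\Phi/(1+\theta)$. All terms in (7) are nonnegative, so $\Phi=0$. This means that $\Delta_m^-\Gamma_{mk}\Delta_k^+=0$ for all $m,k$.

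Multiplying the second inequality in (6) by $\Delta_i^+$ now gives $\Delta_i^+L_{ij}=0$ for all $i,j$. The first inequality then gives $\Gamma=0$, and the second gives $L=0$. □

### A.5 Proof of Corollary 3.2

The graph $G$ has no leaves, so $G'=G$. Let $i,j$ be neighbours of $v$ with no other common neighbour. They are nonadjacent, and (4) reduces to $w'_{iv}\Delta_vw_{vj}=0$. Hence $\Delta_v=0$ for every $v$. □

## B Theoretical analysis in Section 4

Call $S$ *$\delta$-accurate for $\Sigma$* if
$$|z^T(S-\Sigma)z'|\le\delta\|z\|_\Sigma\|z'\|_\Sigma$$
whenever $z$ and $z'$ each have at most two nonzero entries. This property is preserved by rescaling the variables and by adding $I$ to both matrices. The results of Section 4 follow from a deterministic statement.

**Theorem B.1.** *Suppose that the model is $(\kappa,\nu)$-regular, that $M\ge\max\{2,(1+\nu)/\kappa\}$, and that $S$ is $\delta$-accurate for $\Sigma^*$ with $\delta=B^{-90}$. Then $|\hat E^M\triangle E^\circ|\le B^{92}t(G^*)$.*

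We assume these hypotheses through Section B.3. Since $B\ge2^{20}$, one factor of $B$ absorbs each numerical constant below.

### B.1 Preliminary lemmas

The first lemma is the factor-width-two decomposition of [5]. The use of such structure to bound the variance of one variable given a single other variable is due to [9].

**Lemma B.2.** *An M-matrix can be written as $K=\sum_b bb^T$, with one vector $b$ supported on each node and one on each edge. These vectors satisfy $b^TK^{-1}b\le1$ and $b_i^2\le K_{ii}$. The vector of the edge $ij$ has $|b_ib_j|=w_{ij}$.*

*Proof.* Let $y=K^{-1}\mathbf 1$. Take the vectors $e_i/\sqrt{y_i}$ and $\sqrt{w_{ij}y_iy_j}\,(e_i/y_i-e_j/y_j)$. The decomposition follows from $Ky=\mathbf 1$, and both inequalities hold because $K-bb^T$ is positive semidefinite. □

**Lemma B.3.** *Step 1 finds the components of $G^*$. On each component with at least three nodes, the matrix $S$ produced by Step 2 is $\delta$-accurate for a matrix $\Sigma=K^{-1}+D$. Here $K$ is an M-matrix whose graph is the canonical form of the component, and $K,D$ satisfy the bounds in (S1), as well as (S2) and (S4).*

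*Proof.* Taking a Schur complement of an M-matrix can only decrease its diagonal entries and increase its absolute off-diagonal entries. Hence $\operatorname{corr}(X_i,X_j)\ge\kappa$ on edges. Since $\operatorname{Var}Y_i\le(1+\nu)\operatorname{Var}X_i$, we get $\operatorname{corr}(Y_i,Y_j)\ge1/M$ on edges. Correlations across components vanish, so $\delta$-accuracy gives the first claim.

For all $j\ne i$ and all $\beta$, we have $\operatorname{Var}(Y_i-\beta Y_j)\ge1/K^*_{ii}$. For a bound in the other direction, take the vector $b$ of an edge $ij$ in Lemma B.2. It satisfies $\|b\|_{\Sigma^*}^2\le1+2\nu$ and $b_i^2\ge (K^*_{ij})^2/K^*_{jj}\ge\kappa^2K^*_{ii}$. Thus some $\beta$ gives $\operatorname{Var}(Y_i-\beta Y_j)\le2M^2/K^*_{ii}$. It follows that $K^*_{ii}v_i\in[1/2,4M^2]$.

After Step 2, all nonzero entries of the precision matrix therefore have absolute value in $[M^{-2},M^4]$, and the noise variances lie in $[1,2M+1]$. The matrix of partial correlations, with zero diagonal, is nonnegative and has largest eigenvalue less than one. Its spectral norm is thus less than one, so all degrees are at most $\kappa^{-2}\le M^2$.

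Finally, apply Lemma 2.2 at most once in each group to reach the canonical graph. An exchange preserves $\Sigma$ if we decrease $D_v$ by $1$ and increase $D_\ell$ by $1/K_{\ell\ell}\le2$. In (3), $\beta\in[M^{-6},M^6]$, and exchanges in other groups do not affect $\beta$. Each diagonal entry changes at most once, and each edge weight at most twice. All nonzero entries end with absolute value in $[M^{-14},M^{17}]$. Condition (S4) holds because the graph is canonical and connected with at least three nodes. □

From now on, fix one such component and the matrices $K,D,\Sigma$ of Lemma B.3. Let $G$ be the graph of $K$ and $t=t(G)$. Let $s_i$ indicate that $i$ lies in a triangle. The vectors $z_{kl}$ satisfy $\|z_{kl}\|_\Sigma^2\le2$ and $\|z_{kl}\|_1\le2$, the latter because $I$ was added in Step 2.

**Lemma B.4.** *We can write $Ke_i=\sum_j\alpha^*_{ij}z_{ij}$ with at most $B+1$ nonzero terms and $\sum_j|\alpha^*_{ij}|\le B^3/2$. There is an array $h$ for which $(K,D,s,h)$ is a configuration. The linear program is feasible and has value at most $t$.*

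*Proof.* By Lemma B.2, $Ke_i=\sum_b b_ib$. This sum has at most $B+1$ nonzero terms, each supported on $i$ and at most one neighbour. We have $|b_i|\le\sqrt B$ and $\|b\|_S^2\le2(1+2B^2)\le9B^2$. Expanding each term in its basis $\{z_{ii},z_{ij}\}$ gives $\sum_j|\alpha^*_{ij}|\le5(B+1)B^{3/2}\le B^3/2$.

Let $H=2B(K+\sigma I/2)^{-1}$. This symmetric positive matrix has spectral norm at most $16B^2$ and diagonal entries at least one. It satisfies
$$\sum_jw_{ij}H_{kj}\le(K_{ii}+\sigma/2)H_{ki}.$$
Following a path from $k$ to $i$ shows that $H_{ki}\ge B^{-3p}$. Obtain $h$ by rounding each entry up to a power of $1+B^{-3}$. Since $B^{-3}(K_{ii}+\sigma/2)\le\sigma/2$, conditions (S1) and (S5) hold.

Now round $K_{ii}$ up and $w_{ij}$ down to multiples of $B^{-88}$. Round $D$ and $\alpha^*$ to the nearest such multiples. This preserves (S1)–(S5). Before rounding, $u_i=Ke_i$ and
$$|z_{kl}^T(Su_i-DKe_i-e_i)|=|z_{kl}^T(S-\Sigma)Ke_i|\le\delta B^3=\eta/B.$$
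Rounding changes each left side in (2) by at most $10B\cdot B^{-88}=10\eta/B$, so (2) holds. Evaluation at the rounded point is a pseudo-expectation with objective value $t$. □

### B.2 Stability lemmas

Let $\tilde{\mathbb E}$ be the optimal pseudo-expectation. We call a function *local* if it depends on at most an absolute constant number of unknowns. Write $F\preceq F'$ if $\tilde{\mathbb E}[\psi(F'-F)]\ge0$ for all nonnegative local $\psi$. The constraints hold in this sense, as do pointwise inequalities between local functions. We use three further rules.

1. Relations may be added, and may be multiplied by sums of nonnegative local functions.
2. Call a local event *null* if its indicator $\psi$ has $\tilde{\mathbb E}\psi=0$. Then $\tilde{\mathbb E}[\psi F]=0$ for local $F$, because $|\psi F|\le\psi\max|F|$. Null events may thus be discarded separately in each term of a sum.
3. If a local event with indicator $\psi$ is not null, we may *condition* on it by passing to $F\mapsto\tilde{\mathbb E}[\psi F]/\tilde{\mathbb E}\psi$. Earlier relations remain valid, and the complementary event becomes null.

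More precisely, each relation below holds for all nonnegative $(r-r_0)$-local $\psi$, where $r_0$ depends only on its position in the proof. Multiplying, conditioning, or discarding a null event uses a bounded number of unknowns per term, and summing over indices uses none. We fix $r$ larger than all these finitely many constants $r_0$.

We use the notation of Section A.2 with $\Delta=D-D'$, so $|\Delta_i|\le B$. Put
$$\varepsilon=B^{-82},\qquad \theta=\frac1{4B^2},\qquad \zeta=B^{-13},\qquad \chi_i=(1-s_i)(1-s'_i).$$

**Lemma B.5.** *For all $i,j$, $\ -\varepsilon\preceq R_{ij}\preceq\varepsilon$.*

*Proof.* Since $\Sigma K=I+DK$,
$$R_{ij}=(K'e_i-u_i)^T\Sigma Ke_j+u_i^T(\Sigma-S)Ke_j+(Su_i-D'K'e_i-e_i)^TKe_j.$$
We have $\|\Sigma Ke_j\|_1\le2B^3$. In the last two terms, expand $Ke_j$ by Lemma B.4. By (2) and $\delta$-accuracy, the three terms and their negatives are bounded in the sense of $\preceq$ by $2B^3\eta$, $B^6\delta$ and $B^3\eta/2$. The sum is at most $B^4\eta=\varepsilon$. □

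The next three lemmas use only Lemma B.5 and (S1)–(S5) for the two configurations. They do not use that the unprimed configuration is constant, so symmetry applies to them.

For a chosen row of $h$, written $(h_j)$, and a chosen row of $h'$, written $(h'_j)$, define
$$c_j=\sigma h_j+\sum_kw_{jk}A'_{jk}h_k,\qquad c'_j=\sigma h'_j+\sum_kw'_{jk}A_{jk}h'_k.$$
These are sums of nonnegative local functions. By (S5), $\sigma h_j\preceq c_j\preceq2Bh_j$, and likewise for $c'_j$.

**Lemma B.6.** *For every row of $h$ and every $i$,*
$$(1+\theta)\chi_i\sum_jw'_{ij}\Delta_j^+c_j\preceq\chi_if_i^+c_i+\varepsilon\sum_jA'_{ij}h_j.$$

*Proof.* Multiply $-\varepsilon\preceq R_{ij}$ by $\chi_iA'_{ij}\mathbf 1\{\Delta_j>0\}h_j$, and sum over $j\ne i$ using (4). By (S3), the event $\chi_iA'_{ij}A'_{ik}A'_{kj}=1$ is null. We may therefore replace $w_{kj}$ by $L_{kj}$ in the double sum. Also $\mathbf 1\{\Delta_j>0\}g_j\ge\Delta_j^+(1/B+K_{jj})$. Hence
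$$\chi_i\sum_jw'_{ij}\Delta_j^+\Big[(1/B+K_{jj})h_j-\sum_kL_{jk}h_k\Big]\preceq\chi_if_i^+c_i+\varepsilon\sum_jA'_{ij}h_j.$$
The bracket equals $c_j+(3\sigma+K_{jj})h_j-\sum_kw_{jk}h_k$. By (S5), this is $\succeq c_j+2\sigma h_j\succeq(1+\theta)c_j$. □

**Lemma B.7.** *The events $\{\chi_i=1,\ f_i<\zeta\}$ and $\{\chi_i=1,\ g_i<\zeta\}$ are null.*

*Proof.* By symmetry it suffices to treat the first event. Suppose that it is not null, and condition on it. Then $\Delta_i\ge1/(2B)$. Let $\varphi$ be as in (5).

For $k\ne i$, Lemma B.6 with row $k$ gives $\sigma\varphi_k^+\preceq2B^4\zeta+B^4\varepsilon$. Together with $\varphi_i<\zeta$, this yields

$$\varphi_k\preceq B^{-7}\qquad\text{for all }k. \tag{8}$$

Equation (5) at $x=i$ gives
$$-\sum_jw_{ij}\varphi_j\succeq 1/B-\varepsilon-B\zeta\ge1/(2B).$$
If the event $\{A_{ij}=1,\ \varphi_j\le-1/(4B^3)\}$ were null for every $j$, then (S2) would bound the left side by $1/(4B)$. Choose $j$ for which it is not null, and condition on it. In particular, $A'_{ij}=1$.

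Let $x\notin\{i,j\}$. Conditionally on $A_{jx}=1$, relations (5), (8) and (S2) give
$$K_{xx}\varphi_x\preceq\varepsilon+\sum_yw_{xy}\varphi_y\preceq\varepsilon-\frac1{4B^4}+B^{-5}<0.$$
Thus $\{A_{jx}=1,\ \varphi_x\ge0\}$ is null. Outside this event,

$$A_{jx}=1\quad\Longrightarrow\quad A'_{ix}=1\ \text{ and }\ \Delta_x<0. \tag{9}$$

Suppose that $\{A'_{ix}=1\}$ is not null for some $x\notin\{i,j\}$, and condition on it. Consider (4) at $(x,j)$. By (S3), $w'_{xj}$ vanishes. By (9), $f_xw_{xj}$ is nonnegative. By (9) and (S3), each term $w'_{xk}\Delta_kw_{kj}$ with $k\ne i$ vanishes. Each of these statements discards only a bounded number of null events. Hence
$$R_{xj}\succeq w'_{xi}\Delta_iw_{ij}\succeq1/(2B^3),$$
which contradicts Lemma B.5.

Therefore $\{A'_{ix}=1\}$ is null for every $x\ne j$. By (9), $\{A_{jx}=1\}$ is null for every $x\ne i$. This contradicts (S4) for the primed configuration if $i<j$, and for the unprimed one if $j<i$. □

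Next, multiply $-\varepsilon\preceq R_{ji}$ by $\chi_iA'_{ij}(1-A_{ij})$, and use (S3) to replace $w_{ik}$ by $L_{ik}$. Together with symmetry, this gives the analogues of (6):

$$\chi_ig_i\Gamma_{ij}\preceq\chi_i\sum_kL_{ik}\Delta_k^+w'_{kj}+\varepsilon A'_{ij}, \tag{10}$$

$$\chi_if_iL_{ij}\preceq\chi_i\sum_k\Gamma_{ik}\Delta_k^-w_{kj}+\varepsilon A_{ij}. \tag{11}$$

The influence of flagged nodes on a pair $(m,k)$ is measured by
$$U_{mk}=\sum_{x,y,v}(1-\chi_y)\,h'_{mx}A_{xy}A'_{yv}h_{kv}.$$

**Lemma B.8.** *For all $m,k$, $\quad\chi_m\chi_k\Delta_m^-\Gamma_{mk}\Delta_k^+\preceq B^{29}(\varepsilon+U_{mk})$.*

*Proof.* Use row $k$ of $h$ and row $m$ of $h'$. Put $a_i=\chi_i\Delta_i^-c'_i$ and $b_i=\chi_i\Delta_i^+c_i$, so that $a_i\preceq2B^2h'_i$ and $b_i\preceq2B^2h_i$. Define $\Phi,\Psi$ by (7). By Lemma B.7, all their terms are $\succeq0$. Relation (10) gives
$$\Phi\preceq\sum_{x,y}a_xL_{xy}\Delta_y^+\sum_vw'_{yv}b_v+\varepsilon\sum_{x,v}a_xA'_{xv}b_v.$$
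Split the inner sum according to the value of $\chi_y$. Lemmas B.6 and B.7 give
$$\sum_vw'_{yv}b_v\preceq\frac{\chi_yf_yc_y}{1+\theta}+\big(\varepsilon+2B^3(1-\chi_y)\big)\sum_vA'_{yv}h_v.$$
The inequality $2h'_xh_v\le (h'_x)^2+h_v^2$, together with (S2) and (S5), yields
$$\sum_{x,v}h'_xA'_{xv}h_v\preceq B^6,\qquad \sum_{x,y,v}h'_xA_{xy}A'_{yv}h_v\preceq B^7.$$
Since $L_{xy}\Delta_y^+\le B^2A_{xy}$, these bounds combine to give
$$\Phi\preceq\frac\Psi{1+\theta}+3B^{11}\varepsilon+4B^7U_{mk}.$$

By symmetry, the same relation holds with $\Phi$ and $\Psi$ exchanged. The term $U_{mk}$ is unchanged, as one sees by exchanging the indices $x$ and $v$. Adding the two relations and using $(1+\theta)/\theta\le5B^2$, we obtain
$$\Phi\preceq30B^{13}\varepsilon+40B^9U_{mk}.$$
On the other hand, $h'_{mm},h_{kk}\ge1$, so the $(m,k)$ term of $\Phi$ gives $\Phi\succeq\zeta\sigma^2\chi_m\chi_k\Delta_m^-\Gamma_{mk}\Delta_k^+$. The lemma follows from $\zeta\sigma^2=B^{-15}/16$. □

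### B.3 Proof of Theorem B.1

Let $N(i)$ be the neighbourhood of $i$ in the fixed graph $G$. Put $q_i=\tilde{\mathbb E}(1-\chi_i)$ and
$$\rho_i=\varepsilon+\sum_{k\in N(i)\cup\{i\}}q_k+\sum_{m,k\in N(i)}\tilde{\mathbb E}U_{mk}.$$

We first bound the errors at $i$ by $\rho_i$. For $k\in N(i)$, multiply (11) at $(k,i)$ by $\Delta_k^+$. Separate the cases $\chi_k=0$ and $\chi_m=0$, and apply Lemmas B.7 and B.8. This gives
$$\tilde{\mathbb E}[L_{ik}\Delta_k^+]\le B^2q_k+\zeta^{-1}\Big(B\varepsilon+B\sum_{m\in N(i)}\big[B^{29}(\varepsilon+\tilde{\mathbb E}U_{mk})+B^3q_m\big]\Big)\le B^{45}\rho_i.$$
Summing (10) and then (11) over $j$, and using (S2), we obtain
$$\tilde{\mathbb E}\sum_j\Gamma_{ij}\le B^2q_i+\zeta^{-1}(B^{48}\rho_i+B\varepsilon)\le B^{62}\rho_i,$$
$$\tilde{\mathbb E}\sum_jL_{ij}\le B^2q_i+\zeta^{-1}(B^{65}\rho_i+B\varepsilon)\le B^{79}\rho_i.$$
Every nonzero weight is at least $1/B$, so $\tilde{\mathbb E}\sum_j|A_{ij}-A'_{ij}|\le B^{81}\rho_i$. A wrongly classified pair at $i$ contributes at least $1/2$ to this sum. Any node with such a pair therefore satisfies

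$$\rho_i-\varepsilon\ge B^{-81}/4. \tag{12}$$

We now count these nodes. Lemma B.4 gives $\sum_iq_i\le2t$. By the degree bound and the column bounds in (S5), for all $x,v$,
$$\sum_i\sum_{m,k\in N(i)}h'_{mx}h_{kv}\preceq\frac{B^2}2\Big(\sum_m(h'_{mx})^2+\sum_kh_{kv}^2\Big)\preceq B^7.$$
Using (S2) twice more, we get
$$\sum_i(\rho_i-\varepsilon)\le(B+1+B^9)\sum_yq_y\le4B^9t.$$
Thus at most $16B^{90}t$ nodes satisfy (12). Each node has at most $B$ true edges and, by (S2), at most $2B$ output edges. The number of wrong pairs is at most $48B^{91}t\le B^{92}t$. Summing over the components completes the proof. □

### B.4 Proofs of Theorem 4.1, Corollary 4.2 and Proposition 4.3

On a set of at most four coordinates, whiten the observations by their population covariance. Bernstein's inequality, applied to each entry, shows that the whitened sample covariance is within $\delta\le1$ of the identity in operator norm, except with probability $c_1e^{-c_2n\delta^2}$. Here $c_1,c_2>0$ are absolute constants. By a union bound, $S$ is $\delta$-accurate except with probability $c_1p^4e^{-c_2n\delta^2}$.

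Take $\delta=M^{-1800}$. This probability is at most $1/p$ when $n\ge M^C\log p$ and $C$ is large enough, so Theorem B.1 gives Theorem 4.1. Accuracy for $M_n$ implies accuracy for every smaller $M$, which gives Corollary 4.2.

For transelliptical data, $\Sigma^*_{ij}=\sin(\pi\tau_{ij}/2)$, where $\tau_{ij}$ is the population Kendall's tau [11]. Hoeffding's inequality for U-statistics [7] gives
$$\mathbb P(|\hat\tau_{ij}-\tau_{ij}|>x)\le2e^{-\lfloor n/2\rfloor x^2/2}.$$
Hence $\max_{i,j}|S^\tau_{ij}-\Sigma^*_{ij}|\le c_3\sqrt{\log p/n}$ with probability at least $1-1/p$, for an absolute constant $c_3$. If $z$ has at most two nonzero entries, the bound on the correlations gives $\|z\|_1^2\le2M\|z\|_{\Sigma^*}^2$. So $S^\tau$ is $2Mc_3\sqrt{\log p/n}$-accurate, and Theorem B.1 applies for large enough $C$. □

## C Theoretical analysis in Section 5

*Proof of Proposition 5.1(a).* The M-matrices
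$$K=\begin{pmatrix}1&-\frac12&-\frac12\\-\frac12&1&0\\-\frac12&0&1\end{pmatrix},\qquad K'=\begin{pmatrix}\frac12&-\frac14&-\frac14\\-\frac14&\frac78&-\frac18\\-\frac14&-\frac18&\frac78\end{pmatrix}$$
satisfy $(K')^{-1}=K^{-1}+e_1e_1^T$. The first, with noise $e_1e_1^T$, is a $(1/2,1)$-regular model on a canonical path. The second, without noise, is a $(1/7,0)$-regular model on a triangle. Take $t/3$ independent copies of each and add isolated nodes. □

*Proof of Proposition 5.1(b).* Let $0<a<1/(3\gamma)$ and $O=2^{-1/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$, so that $O^2=I$. Consider the covariance matrices
$$\begin{pmatrix}I&aI&a^2O\\aI&I&aO\\a^2O&aO&I\end{pmatrix},\qquad\begin{pmatrix}I&aI&a^2O\\aI&a^{-2}I&aO\\a^2O&aO&a^2I\end{pmatrix}.$$
They agree off the diagonal. Their three blocks form Markov chains in the orders $1,2,3$ and $1,3,2$ respectively. In chain order, both inverse correlation matrices have the form
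$$\frac1{1-a^2}\begin{pmatrix}I&-aO_1&0\\-aO_1&(1+a^2)I&-aO\\0&-aO&I\end{pmatrix},$$
with $O_1=I$ in the first case and $O_1=O$ in the second. Both are $\gamma$-SDD, since $2\sqrt2\,a\gamma<1$. Their graphs are bipartite, with six and eight edges. □

*Proof of Proposition 5.1(c).* We use the standard single-edge argument, as in [18]. For each pair of nodes, take $K$ with unit diagonal and one edge of weight $\kappa$ on that pair, and take $D=\nu I$. Rescale $Y$ to unit variances. Its only nonzero correlation is
$$\rho=\frac{\kappa}{1+\nu(1-\kappa^2)}\le\min\Big\{\frac12,\frac{2\kappa}{1+\nu}\Big\}.$$
Its Kullback–Leibler divergence from $\mathcal N(0,I)$ is $-\frac12\log(1-\rho^2)\le\rho^2$. The $\binom p2$ graphs are canonical and distinct, so Fano's inequality [2] requires
$$n\rho^2\ge\tfrac34\log\tbinom p2-\log2\ge\tfrac14\log p.$$
This gives the stated bound. □
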